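\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{Universal approximation for neural SDEs: a short proof without exit times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the quantitative universal approximation theorem for neural stochastic differential equations (neural SDEs) of Cuchiero, Flonner and Kurt. The networks are written down explicitly, by rounding the direction of each Fourier frequency and replacing the resulting ridge functions by staircases. Their error is bounded on the whole plane by a Lipschitz weight, so that one Gr\"onwall estimate finishes the proof. Barron's approximation theorem, exit times and growth estimates for the networks are not needed. The same argument lowers the number of neurons for mean square error $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$.
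\end{abstract}

\noindent\textbf{Keywords} neural SDE $\cdot$ universal approximation $\cdot$ Barron class $\cdot$ stochastic volatility

\section{Introduction}

An asset price model can be fitted to market data by letting neural networks play the role of its drift and volatility. The resulting equation is called a \emph{neural SDE}. Before relying on such a model one would like to know how wide the networks must be to reproduce the paths of a given diffusion. Cuchiero, Flonner and Kurt \cite[Theorem 2.1]{CFK} answer this for two-dimensional SDEs with coefficients in Barron's class: one hidden layer with of the order of $\varepsilon^{-2}$ neurons achieves mean square error $\varepsilon$ in the supremum norm on paths.

Their proof starts from Barron's theorem \cite{B93}, which approximates the coefficients on a ball. Much of the remaining work concerns paths that leave this ball. It consists of a linear growth bound for the networks, fourth moment bounds for the running maxima of both processes, a splitting of the error at an exit time, a bound on the exit probability, and a choice of radius that balances the two parts.

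We use no ball. With fewer than $2n^2$ neurons we approximate each coefficient at \emph{every} $x\in\R^2$, with error at most a constant times
\[
\min\big\{(1+\|x\|)^2/n,\ 1+\|x\|\big\}.
\]
This bound is $2$-Lipschitz in $x$ for every $n$. It can therefore be evaluated along the true solution instead of the neural one, at the price of a term that Gr\"onwall's lemma absorbs. The construction of the networks is elementary and is given in full, so it also replaces the proof of Barron's theorem. We take for granted only Gr\"onwall's lemma and textbook It\^o calculus.

\subsection{Relation to the literature}

The closest work is \cite{CFK}, which builds on two earlier results. Tao, Kang and Yau \cite{TKY} apply Barron's bound to SDEs stopped on leaving a compact set. Kwossek, Pr\"omel and Teichmann \cite{KPT} obtain global estimates, without a neuron count, from an exit time argument and networks obeying a fixed linear growth constraint.

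Two steps in \cite{CFK} need further justification, and neither occurs below. First, Proposition~1 of \cite{B93} bounds the error in $L^2(\mu)$ for a network depending on $\mu$, but it is applied as a uniform bound. Uniform versions are available, with other constants, through empirical process theory \cite{B92,YSW}. Second, the exit time confines only the true solution, while bounds valid on the ball are also used along the neural one.

Several of our ingredients are classical. Reading a Fourier integral as a mixture of ridge functions, and approximating these by staircases of steep sigmoids, goes back to Jones \cite{J} and Barron \cite{B93}; for the univariate step see also \cite{GX}. Grouping neurons with nearby parameters appears in \cite{Mak}, and prescribed hidden layers are studied, for example, in \cite{FW}. Global error bounds with polynomial weights are combined with moment estimates and Gr\"onwall's lemma in work on neural networks for PDEs, such as \cite[Lemma 2.3]{HJKN}. Weighted approximation also underlies \cite{KPT}, and rates for Barron functions in weighted Sobolev norms are given in \cite{AD}. What we add is a graded staircase whose error has the Lipschitz bound above, and the observation that this bound makes localization unnecessary.

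Section~\ref{sec:model} states the theorem and derives it from an estimate for the coefficients, which is proved in Section~\ref{sec:nets}. These two sections form the entire proof. Section~\ref{sec:mod} records two optional variants, and Section~\ref{sec:concl} concludes.

\section{Diffusion models and their neural counterparts}\label{sec:model}

Fix $T>0$ and $X_0\in\R^2$. Let $W=(W^1,W^2)$ be a Brownian motion whose components are standard and may be correlated. For $b,\sigma^x:[0,T]\times\R^2\to\R^2$ we compare the solutions of
\begin{align}
\dd X^i_t&=b^i(t,X_t)\,\dd t+\sigma^{x,i}(t,X_t)\,\dd W^i_t,\label{eq:X}\\
\dd X^{\theta,i}_t&=b^i_\theta(t,X^\theta_t)\,\dd t+\sigma^{x,i}_\theta(t,X^\theta_t)\,\dd W^i_t,\qquad i=1,2,\label{eq:Y}
\end{align}
both started at $X_0$. In a stochastic volatility model $X=(S,V)$ consists of the price and the volatility factor.

Each of the four coefficients in \eqref{eq:Y} is a \emph{network with $p$ neurons},
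\begin{equation}\label{eq:net}
f_\theta(t,x)=c_0(t)+\sum_{k=1}^p c_k(t)\,\phi(\langle a_k,x\rangle+b_k).
\end{equation}
Here $\phi$ is any Lipschitz continuous sigmoidal function, that is, $\phi(-\infty)=0$ and $\phi(+\infty)=1$. It need not be monotone. We write $M:=\sup|\phi|\in[1,\infty)$ and call $(a_k,b_k)_{k\le p}$ the \emph{hidden layer}. As in \cite[(7)]{CFK}, the input of the network is $x$, so time enters through the weights. We only need the outer weights $c_k$ to depend on $t$, and they will do so continuously.

\subsection{Approximation capacity}

For $C>0$, Barron's class $\Gamma_C$ consists of the functions $f:\R^2\to\R$ with
\[
f(x)=\int_{\R^2}e^{\mathrm{i}\langle\omega,x\rangle}\tilde f(\omega)\,\dd\omega,
\qquad \int_{\R^2}\|\omega\|\,|\tilde f(\omega)|\,\dd\omega\le C.
\]
Since $|e^{\mathrm{i}\alpha}-e^{\mathrm{i}\alpha'}|\le|\alpha-\alpha'|$, every $f\in\Gamma_C$ is $C$-Lipschitz.

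\begin{theorem}[Universal approximation for neural SDEs]\label{thm:main}
Let $b,\sigma^x$ be continuous, and suppose that for all $t\in[0,T]$:
\begin{enumerate}
\item[1)] on each ball $\{\|x\|\le r\}$, the maps $b(t,\cdot)$ and $\sigma^x(t,\cdot)$ are Lipschitz with constants $\sqrt{k_{1,r}}$ and $\sqrt{k_{2,r}}$;
\item[2)] $\|b(t,x)\|\vee\|\sigma^x(t,x)\|\le L(1+\|x\|)$ for all $x\in\R^2$;
\item[3)] the components of $b(t,\cdot)$ and $\sigma^x(t,\cdot)$ belong to $\Gamma_C$.
\end{enumerate}
Then there are constants $A$ and $K$, depending only on $M,L,C,T$, with the following properties.
\begin{enumerate}
\item[(a)] For every integer $p\ge4$ there are networks with $p$ neurons such that
\[
E\Big[\sup_{t\le T}\|X^\theta_t-X_t\|^2\Big]\le\frac{A(1+\|X_0\|^4)}{p}.
\]
\item[(b)] Let $0<\varepsilon\le1$ and $\beta=54K^2T(T^2+(32/3)^2)$. If
\begin{equation}\label{eq:p}
p\ge\frac{r^2C^2(256T+64T^2)}{\varepsilon}\exp\big(16k_{2,r}T+4k_{1,r}T^2\big),
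\qquad r^2\ge\frac{8(1+3^3\|X_0\|^4)e^{\beta T}}{\varepsilon},
\end{equation}
then there are networks with $p$ neurons such that $E[\sup_{t\le T}\|X^\theta_t-X_t\|^2]\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) is Theorem 2.1 of \cite{CFK}, and part (a) strengthens it. Condition 3) is written there as $\sup_t b(t,\cdot)\in\Gamma_C$ and $\sup_t\sigma^x(t,\cdot)\in\Gamma_C$. We have spelled out the sense in which it is used, namely membership at each time with a common $C$. Condition 1) follows from 3) and only names the constants in \eqref{eq:p}.
\end{remark}

We recall two standard facts, cf.\ \cite[Chapter 2]{Mao}. First, the coefficients of \eqref{eq:X} and \eqref{eq:Y} are Lipschitz and of linear growth in $x$, uniformly in $t$. So each equation has a unique strong solution, whose running maximum is square integrable. Second, with $\gamma=8L+12L^2$,
\begin{equation}\label{eq:mom}
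E\big[(1+\|X_t\|)^4\big]\le m:=8e^{\gamma T}(1+\|X_0\|^4),\qquad t\le T.
\end{equation}
Indeed, for $U(x)=(1+\|x\|^2)^2$, It\^o's formula bounds the drift of $U(X_t)$ by $(1+\|X_t\|^2)(4\|X_t\|\|b\|+6\|\sigma^x\|^2)\le\gamma U(X_t)$. Thus $e^{-\gamma t}U(X_t)$ is a nonnegative supermartingale, and \eqref{eq:mom} follows from $(1+\|x\|)^4\le4U(x)\le8(1+\|x\|^4)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $n\ge2$ be the largest integer with $2n(n-1)\le p$, so that $p<2n(n+1)\le3n^2$. Define
\begin{equation}\label{eq:w}
w(u):=\min\big\{(1+u)^2/n,\ 1+u\big\},\qquad u\ge0.
\end{equation}
The first expression is the minimum exactly when $1+u\le n$, so $w$ is $2$-Lipschitz.

Let $f$ be one of the four components of $b$ and $\sigma^x$. Proposition~\ref{prop:net} below gives a network $f_\theta$ with $2n(n-1)$ neurons, which we pad to $p$ with zero weights, such that $|f_\theta(t,y)-f(t,y)|\le11MC\,w(\|y\|)$ for all $t,y$. As $w$ is $2$-Lipschitz and $f(t,\cdot)$ is $C$-Lipschitz, we get for all $t,x,y$, with $D=23MC$,
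\begin{equation}\label{eq:key}
|f_\theta(t,y)-f(t,x)|\le11MC\,w(\|y\|)+C\|y-x\|\le D\Big(\|y-x\|+\frac{(1+\|x\|)^2}{n}\Big).
\end{equation}

Put $\Delta(t):=E[\sup_{s\le t}\|X^\theta_s-X_s\|^2]<\infty$. Subtract \eqref{eq:X} from \eqref{eq:Y}. Apply the Cauchy--Schwarz inequality to the drift, and Doob's inequality and It\^o's isometry to the stochastic integral. Together with \eqref{eq:key} and \eqref{eq:mom} this yields
\begin{align*}
\Delta(t)&\le\sum_{i=1}^2\int_0^tE\Big[2T\,|b^i_\theta(s,X^\theta_s)-b^i(s,X_s)|^2+8\,|\sigma^{x,i}_\theta(s,X^\theta_s)-\sigma^{x,i}(s,X_s)|^2\Big]\dd s\\
&\le\kappa\int_0^t\Big(\Delta(s)+\frac{m}{n^2}\Big)\dd s,\qquad\kappa:=8(T+4)D^2.
\end{align*}
By Gr\"onwall's lemma, $\Delta(T)\le e^{\kappa T}m/n^2\le3e^{\kappa T}m/p$. This is (a) with $A=24e^{(\kappa+\gamma)T}$.

(b) Choose $K$ so large that $2048\,TC^2e^{\beta T}\ge A$. Then \eqref{eq:p} and $\varepsilon\le1$ imply $p\ge A(1+\|X_0\|^4)/\varepsilon\ge4$, and (a) applies.
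\end{proof}

\section{Global approximation of the coefficients via staircases}\label{sec:nets}

Fix $n\ge2$ and let $w$ be given by \eqref{eq:w}. Note that $w(u)\ge(1+u)/n$. We begin with functions of one variable.

\begin{lemma}\label{lem:stair}
For every $c$-Lipschitz function $g:\R\to\R$ there is a network $\hat g$ on $\R$ with $2n-2$ neurons, whose hidden layer depends only on $n$ and $\phi$, such that
\[
|\hat g(z)-g(z)|\le5Mc\,w(|z|)\qquad\text{for all }z\in\R.
\]
\end{lemma}

\begin{proof}
List the points $\pm(n/j-1)$, $j=1,\dots,n$, as $z_0<\dots<z_{2n-2}$. They divide $[1-n,n-1]$ into cells $I_k=[z_{k-1},z_k]$, with midpoints $\bar z_k$ and lengths of the form $n/(j(j+1))>1/n$, $j<n$. Choose $\lambda>0$ so large that $|\phi(\lambda u)-\mathbf 1_{\{u>0\}}|\le1/(2n^2)$ whenever $|u|\ge1/(2n)$, and set
\[
\hat g(z):=g(z_0)+\sum_{k=1}^{2n-2}d_k\,\phi\big(\lambda(z-\bar z_k)\big),\qquad d_k:=g(z_k)-g(z_{k-1}).
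\]

Given $z$, let $I_l$ be a cell nearest to $z$. Both $|I_l|$ and $|z-z_{l-1}|$ are at most $2w(|z|)$. Indeed, if $|z|\le n-1$, then $z\in I_l$, and for some $j$ we have $1+|z|\ge n/(j+1)$ and
\[
|I_l|=\frac{n}{j(j+1)}\le\frac{2n}{(j+1)^2}\le\frac{2(1+|z|)^2}{n}=2w(|z|).
\]
If $|z|>n-1$, then $I_l$ lies between $0$ and $z$, and $w(|z|)=1+|z|$.

Since $g(z_0)+\sum_{k<l}d_k=g(z_{l-1})$,
\[
\hat g(z)-g(z)=\big(g(z_{l-1})-g(z)\big)+d_l\,\phi\big(\lambda(z-\bar z_l)\big)+\sum_{k\ne l}d_k\Big(\phi\big(\lambda(z-\bar z_k)\big)-\mathbf 1_{\{z>\bar z_k\}}\Big).
\]
The first two terms are bounded by $2c\,w(|z|)$ and $2Mc\,w(|z|)$. In the sum, $|z-\bar z_k|\ge1/(2n)$ and $\sum_k|d_k|\le2nc$, so it is bounded by $c/n\le c\,w(|z|)$. Finally, $3+2M\le5M$.
\end{proof}

A Barron function of two variables is close to a sum of $n$ functions of one variable. This gives the estimate used in Section~\ref{sec:model}.

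\begin{proposition}\label{prop:net}
Let $f:[0,T]\times\R^2\to\R$ be continuous, with $f(t,\cdot)\in\Gamma_C$ for every $t$. Then there is a network \eqref{eq:net} with $2n(n-1)$ neurons and continuous outer weights such that
\[
|f_\theta(t,x)-f(t,x)|\le11MC\,w(\|x\|)\qquad\text{for all }t\in[0,T],\ x\in\R^2.
\]
If $f$ does not depend on $t$, neither does $f_\theta$.
\end{proposition}

\begin{proof}
\emph{Step 1: $f$ does not depend on $t$.} Divide the plane into $n$ sectors $Q_1,\dots,Q_n$ of angle $2\pi/n$, and let $e_j$ be the unit vector bisecting $Q_j$. For $\omega\in Q_j$, the vector $\|\omega\|e_j$ is within $\pi\|\omega\|/n$ of $\omega$. The function
\[
g_j(z):=\operatorname{Re}\int_{Q_j}\big(e^{\mathrm{i}\|\omega\|z}-1\big)\tilde f(\omega)\,\dd\omega
\]
is Lipschitz with constant $C_j:=\int_{Q_j}\|\omega\||\tilde f(\omega)|\,\dd\omega$, and $\sum_jC_j\le C$. Moreover,
\[
\Big|f(x)-f(0)-\sum_{j=1}^ng_j(\langle e_j,x\rangle)\Big|
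\le\sum_{j=1}^n\int_{Q_j}\big|\langle\omega-\|\omega\|e_j,x\rangle\big|\,|\tilde f(\omega)|\,\dd\omega
\le\frac{\pi C\|x\|}{n}\le4C\,w(\|x\|).
\]
By Lemma~\ref{lem:stair}, the network $f(0)+\sum_j\hat g_j(\langle e_j,x\rangle)$ is therefore within $9MC\,w(\|x\|)$ of $f(x)$. It has $2n(n-1)$ neurons, and its hidden layer does not depend on $f$.

\emph{Step 2: general $f$.} By uniform continuity there is $\eta>0$ such that $|f(t,x)-f(t',x)|\le C/n$ whenever $|t-t'|\le\eta$ and $\|x\|\le n$. For $\|x\|>n$, comparison with $x=0$ bounds the same difference by $C/n+2C\|x\|$. In both cases
\begin{equation}\label{eq:time}
|f(t,x)-f(t',x)|\le2C\,w(\|x\|)\qquad\text{for }|t-t'|\le\eta.
\end{equation}
Apply Step 1 at the points of a partition of $[0,T]$ with mesh at most $\eta$, and interpolate the outer weights linearly. At any time $t$, the networks at the two adjacent partition points are within $11MC\,w(\|x\|)$ of $f(t,x)$. Hence so is their convex combination.
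\end{proof}

\section{Possible modifications}\label{sec:mod}

\paragraph{Keeping the stochastic volatility structure.}
For $x=(s,v)$ and an interest rate $r_0$, the models in \cite{CFK} have $b=(r_0s,b^V(t,v))$ and $\sigma^x=(s\sigma(t,s,v),\sigma^V(t,v))$. Theorem~\ref{thm:main}, like the original, replaces all four components by networks. Since the Gr\"onwall argument needs only \eqref{eq:key}, the special form can also be kept, with different numerical constants.

A $C$-Lipschitz component, such as $r_0s$ with $|r_0|\le C$, satisfies \eqref{eq:key} if it is left unchanged. For a $C$-Lipschitz component depending only on $(t,v)$, Lemma~\ref{lem:stair} replaces Step 1 and gives a network in $v$ alone. Neither case requires a Fourier condition. Finally, $f=s\sigma$ vanishes at $s=0$, and so does the network $f_\theta(t,(s,v))-f_\theta(t,(0,v))$. It has twice as many neurons as $f_\theta$ and is within $22MC\,w(\|x\|)$ of $f$.

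\paragraph{Higher dimensions.}
Only Step 1 relies on the state space being a plane. In $\R^d$ it can be replaced by Maurey's sampling argument, as used in \cite{B93}. Let $f\in\Gamma_C$ and $C_f:=\int\|\omega\||\tilde f(\omega)|\,\dd\omega$. If $C_f=0$, take $g=f$, a constant. Otherwise draw $\omega$ with density $\|\omega\||\tilde f(\omega)|/C_f$. The random ridge function
\[
x\mapsto C_f\,\frac{\operatorname{Re}\big[(e^{\mathrm{i}\langle\omega,x\rangle}-1)\tilde f(\omega)\big]}{\|\omega\|\,|\tilde f(\omega)|}
\]
is $C$-Lipschitz, vanishes at $0$ and has mean $f(x)-f(0)$. Let $g$ be $f(0)$ plus the average of $n^2$ independent copies. Then $g$ is $C$-Lipschitz, and $g(x)$ has mean $f(x)$ and variance at most $C^2\|x\|^2/n^2$. Applying Lemma~\ref{lem:stair} to each copy gives a network with fewer than $2n^3$ neurons that is within $5MC\,w(\|x\|)$ of $g$.

On each interval $J=[t_j,t_{j+1})$ of the partition in Step 2, use this network for $f(t_j,\cdot)$. By Fubini's theorem the sample can be fixed so that
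\[
\int_JE\big[|g(X_t)-f(t_j,X_t)|^2\big]\dd t\le\frac{C^2}{n^2}\int_JE\big[\|X_t\|^2\big]\dd t\le\frac{C^2m|J|}{n^2}.
\]
By \eqref{eq:time} and the triangle inequality, \eqref{eq:key} holds for $t\in J$ with the extra term $|g(x)-f(t_j,x)|$ on the right. This term is evaluated only along $X$, so the Gr\"onwall estimate again gives $\Delta(T)=O(n^{-2})$. Hence $O(\varepsilon^{-3/2})$ neurons suffice in any fixed dimension, with all weights piecewise constant in time.

\section{Conclusion}\label{sec:concl}

The approximation theorem of \cite{CFK} follows from an explicit network, with $n$ directions and $2n-2$ steps in each, and one Gr\"onwall estimate. The networks may be very steep. This does no harm, because their error is dominated by a Lipschitz function that is small in mean square along the true solution.

\end{document}
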